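# THE COST OF DROPPING UNIQUENESS FROM STRONG REGULARITY: A LOWER BOUND FOR DETERMINISTIC METHODS

Claude

*Autonomous unpublished manuscript*

Strong regularity asks that the solution of a linear generalized equation be Lipschitzian and locally unique. We show that the second requirement separates easy problems from hard ones when the underlying convex set is accessible only through projections. If the solution set is Lipschitzian with modulus 5 on a fixed ball, but may contain two points, then every deterministic method needs $2^{\Omega(n)}$ projections in the worst case, even when it is also given their derivatives. The exponent has the right order. Under uniqueness, for small right-hand sides, a number of projections independent of the dimension $n$ suffices.

**1. Introduction.** We are concerned with the work needed to solve

$$y\in Tx:=Ax+a+\partial\psi_C(x), \tag{1.1}$$

where $C\subset\mathbf R^n$ is closed and convex and $\partial\psi_C(x)$ is its normal cone at $x$. The origin is a known solution for $y=0$, and a solution is wanted for a given small $y$. This is the computation on which Robinson [15, Theorem 2.3] bases his sensitivity analysis. His hypothesis, *strong regularity*, is that $T^{-1}$ is locally single-valued and Lipschitzian.

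It is natural to ask whether single-valuedness can be spared. The analytic theory suggests that little would be lost. Lipschitz continuity of the solution set, whose local form is the Aubin property, also passes from a linearization to the nonlinear problem [4]. It even implies strong regularity when $C$ is polyhedral [5] or $C^2$-cone reducible [11].

We show that for general $C$ the computational loss is as large as it could be. Scale (1.1) so that $\|A\|\le1$, and suppose that $T^{-1}$ is Lipschitzian with modulus 5 on a ball whose radius is a suitable absolute constant. For small $y$, the worst-case number of projections onto $C$ that a deterministic method needs to come within $\|y\|$ of a solution is

* $O(1)$, if each right-hand side in the ball has one solution;
* $2^{\Theta(n)}$, if each has at most two.

Our main result is the lower bound in the second statement, which is proved in §2. It holds for a fixed diagonal matrix $A$, with $C$ the epigraph of a strongly convex function having a Lipschitzian gradient. The first statement serves as a benchmark, and is proved in §3 to make the comparison self-contained. In §4 we give consequences for optimization and state the limits of the result. An interpolation lemma is left to the appendix.

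The closest earlier work on the gap between the two hypotheses is Kummer's planar piecewise quadratic function, whose stationary points have the Aubin property without being unique [7, Example BE.4]. Our building block is a function of that kind. By itself it causes no computational difficulty; the task is to conceal it in $\mathbf R^n$ without losing Lipschitzian solvability anywhere.

Exponential lower bounds are known for fixed points [6], min-max problems [2] and nonsmooth stationarity [3], [8], [9]. Those results do not require a Lipschitzian solution map, and we know of no earlier exponential bound for (1.1) under that requirement. Answering queries first and completing the instance afterwards is the resisting-oracle method of [12]. The use of a direction nearly orthogonal to the queries is also standard; see, e.g., [9]. The benchmark uses the D-gap function of [13], [16] and the gradient inequality of [14].

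**2. Lipschitzian solvability without uniqueness.** Norms are Euclidean, $B$ is the closed unit ball, and $P$ is the projection onto $C$. We always assume that $\|A\|\le1$ and $0\in T0$. Constants implied by $O(\cdot)$ are absolute; in particular, they do not depend on the dimension.

DEFINITION. Let $\lambda\ge1$ and $\rho>0$. We call (1.1) *$(\lambda,\rho)$-stable* if

$$T^{-1}(y)\subset T^{-1}(y')+\lambda\|y-y'\|B\qquad\text{for all }y,y'\in\rho B.$$

These solution sets are nonempty, since $0\in T^{-1}(0)$. If they are singletons, then (1.1) is strongly regular, with the neighborhoods $U=\rho B$ and $V=\mathbf R^n$ in the definition of [15].

A *method* is given $A,a,y,\lambda,\rho$. It learns about $C$ by naming points $p$, one after another. For each it receives $P(p)$ and the germ of $C$ at $P(p)$, that is, the class of sets agreeing with $C$ in some neighborhood of that point. The germ determines every derivative or generalized derivative of $P$ at $p$. Computation between queries is unrestricted.

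We begin in the plane, with coordinates $(t,v)$. For $k=0,\dots,5$ let $a_k=(\cos k\pi/3,\sin k\pi/3)$, and let $K_k$ be the sector of directions within $\pi/6$ of $a_k$. Define

$$m(p):=(-1)^k\left(2\langle a_k,p\rangle^2-\tfrac32\|p\|^2\right),\qquad p\in K_k.$$

Adjacent pieces vanish on their common ray and are odd reflections of each other across it, so $m$ is $C^1$. It is even in $v$, and

$$m=\tfrac12(t^2-3v^2)\ \text{ on }K_0,\qquad m=\tfrac12(3v^2-t^2)\ \text{ on }K_3.$$

On $K_k$ the Hessian has eigenvalues $(-1)^k$ and $-3(-1)^k$. The gradient maps $K_k$ onto the sector of opening $2\pi/3$ about $(-1)^ka_k$, and these six images cover the plane twice. Thus $\nabla m$ has Lipschitz modulus 3, has degree $-2$, and satisfies $\|\nabla m(p)\|\ge\|p\|$. Its directional derivatives have the following property:

$$\text{for all }p,r\in\mathbf R^2\text{ there is }h\text{ with }(\nabla m)'(p;h)=r\text{ and }\|h\|\le\|r\|. \tag{2.1}$$

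This is clear at the origin and inside a sector. On a boundary ray, the two linear pieces agree on a line and both have negative determinant. They therefore map complementary half-planes onto complementary half-planes, and each has an inverse of norm one.

On the $t$-axis we have $\nabla m(t,0)=(|t|,0)$. An observer confined to that axis never sees a negative first component, although $\nabla m$ is onto. We shall confine a method in just this way, by replacing $v$ with a curvilinear coordinate that vanishes at all of its queries. The next lemma, proved in the appendix, supplies the coordinate. Here $e$ is the first unit vector of $\mathbf R^d$.

LEMMA 2.1. *For each $\eta>0$ there is $c>0$ with the following property. If $d\ge2$ and $Y\subset\mathbf R^d$ has at most $\exp(cd)$ points, then there are a unit vector $w$ and a $C^\infty$ function $\omega:\mathbf R^d\to\mathbf R$ such that*

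(i) *$\big|\|\nabla\omega\|-1\big|\le\eta$ and $|\omega|\,\|\nabla^2\omega\|\le\eta$ everywhere;*

(ii) *$\|\nabla\omega-w\|\le\eta$ outside a bounded set;*

(iii) *$\omega(u)=\langle e,u-\bar u\rangle$ near each $\bar u\in Y$.*

Write $z=(t,u)\in\mathbf R\times\mathbf R^d$, and put

$$g_0(z):=\tfrac12t|t|+\tfrac32\|u\|^2.$$

With each point $\bar z=(\bar t,\bar u)$ associate the quadratic function

$$q_{\bar z}(z):=\begin{cases}-\tfrac12t^2+\tfrac32\|u\|^2,&\bar t\le0,\\[2pt] \ \ \,\tfrac12t^2+\tfrac32\|u\|^2-3\langle e,u-\bar u\rangle^2,&\bar t>0.\end{cases}$$

It has the same value and gradient at $\bar z$ as $g_0$.

PROPOSITION 2.2. *There are absolute constants $c_0,\sigma_0>0$ with the following property. If $d\ge2$ and $Z\subset\mathbf R^{1+d}$ has at most $\exp(c_0d)$ points, then there is a $C^1$ function $g$ on $\mathbf R^{1+d}$ such that*

(a) *$g=q_{\bar z}$ near each $\bar z\in Z$;*

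(b) *$\nabla g$ is Lipschitzian with modulus $3.1$.*

*Moreover, whenever $|\sigma|\le\sigma_0$, the map $F:=\nabla g+\sigma I$ satisfies*

(c) *$\operatorname{dist}(z,F^{-1}(r))\le1.1\|F(z)-r\|$ for all $z$ and $r$;*

(d) *$F^{-1}(r)$ has at most two points, for every $r$.*

PROOF. Let $\eta$ be a small absolute constant, and put $\sigma_0=\eta$. Apply Lemma 2.1 to the $u$-components of the points of $Z$.

We first prepare a small shift in $t$. Choose $D>0$ no larger than any positive $t$-component occurring in $Z$. Fix a smooth $\xi$ equal to $-1$ on $(-\infty,\frac14]$ and to $1$ on $[\frac12,\infty)$. For $0<\theta<D/4$ set

$$b(t):=(\theta t-\theta^2/2)\,\xi(t/D).$$

Then $b'$ is bounded and $b''=O(\theta/D)$. Choose $\theta$ so that $|b''|\le\eta$. Direct calculation gives

$$m(t-\theta,0)+b(t)=\begin{cases}-t^2/2,&t\le\theta,\\ \ \ \,t^2/2,&t\ge D/2.\end{cases} \tag{2.2}$$

Now let $\varphi(t,v):=m(t,v)-\frac32v^2$, and define

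$$g(t,u):=\tfrac32\|u\|^2+\varphi(t-\theta,\omega(u))+b(t).$$

Write $p(z)=(t-\theta,\omega(u))$. For $\bar z\in Z$, the point $p(\bar z)$ is interior to $K_3$ if $\bar t\le0$, and interior to $K_0$ otherwise. Hence (a) follows from (2.2) and (iii).

With the derivatives of $\varphi$ evaluated at $p(z)$, we have

$$F(z)=\big(\varphi_t+b'(t),\ 3u+\varphi_v\nabla\omega(u)\big)+\sigma z. \tag{2.3}$$

This map is locally Lipschitzian and directionally differentiable. Since $\varphi$ is even in $v$ and $\nabla\varphi$ has modulus at most 6, we have $|\varphi_v(t,v)|\le6|v|$. By (i), the curvature term $\varphi_v\nabla^2\omega$ that arises in differentiating (2.3) therefore has norm at most $6\eta$.

Put $\nu=\nabla\omega(u)/\|\nabla\omega(u)\|$, so that $\|\nabla\omega(u)-\nu\|\le\eta$. The chain rule now yields

$$F'(z;h)=L_z(h)+O(\eta\|h\|). \tag{2.4}$$

Here $L_z$ acts as $(\nabla m)'(p(z);\cdot)$ on the plane with orthonormal basis $(1,0),(0,\nu)$, and as $3I$ on the orthogonal complement. Since $\|L_z(h)\|\le3\|h\|$, (b) holds for small $\eta$.

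To prove (c), fix $z$ and $r$, and let $z^*$ minimize the coercive function

$$z'\mapsto1.1\|F(z')-r\|+\|z'-z\|.$$

Suppose that $F(z^*)\ne r$. By (2.1) there is an $h$, with $\|h\|\le1$, for which $L_{z^*}(h)$ is the unit vector in the direction of $r-F(z^*)$. By (2.4), the derivative of our function along $h$ is at most $-1.1+O(\eta)+1$. For small $\eta$ this is negative, a contradiction. Hence $F(z^*)=r$, and comparison with $z'=z$ gives (c).

For (d), let $F_w$ be the gradient of $\frac32\|u\|^2+\varphi(t,\langle w,u\rangle)$. It is the orthogonal direct sum of $\nabla m$ and $3I$, so it has degree $-2$ and $\|F_w(z)\|\ge\|z\|$. By (ii), (2.3) and the bound on $\varphi_v$,

$$\|F(z)-F_w(z)\|\le O(\eta)\|z\|+R,$$

where $R$ does not depend on $z$. Thus, for any $r$, a sufficiently large ball contains $F^{-1}(r)$, and $F$ has degree $-2$ at $r$ on that ball.

Let $E$ be the set of $z$ for which $p(z)$ lies on the boundary of a sector. As $p$ is a submersion, $E$ is a null set, and so is $F(E)$. Off $E$ the map $F$ is smooth, and $L_z$ is linear with $\|L_z^{-1}\|=1$ and $\det L_z<0$. By (2.4), $\det F'(z)<0$ there. Every $r\notin F(E)$ therefore has exactly two preimages. If any $r$ had three, then by (c) so would all points near $r$, which is impossible. This proves (d). ∎

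We now come to the main result. Write $x=(z,s)\in\mathbf R^{n-1}\times\mathbf R$, let $e_1$ be the unit vector of the $t$-axis, and fix the data

$$A(z,s):=(-z,0),\qquad a:=(0,1). \tag{2.5}$$

THEOREM 2.3. *There are absolute constants $c,\rho>0$ and $n_0$ with the following property. Let $n\ge n_0$ and $0<\delta\le\rho$, and consider any deterministic method that makes at most $2^{cn}$ queries, with the data* (2.5) *and $y=-\delta e_1$. Then there is a set $C\subset\mathbf R^n$, the epigraph of a strongly convex function with Lipschitzian gradient, such that*

(1) *$0\in T0$, and* (1.1) *is $(5,\rho)$-stable;*

(2) *every right-hand side in $\rho B$ has at most two solutions;*

(3) *the output $\hat x$ of the method satisfies $\operatorname{dist}(\hat x,T^{-1}(y))>\|y\|$.*

PROOF. Take $\rho=\min\{10^{-3},\sigma_0/5\}$. For a function $f$ of $z$, let $C(f)$ denote the epigraph of $\frac12\|z\|^2+\frac14f(z)$. The set $C(g_0)$ is convex. Run the method, answering each query with its projection $(\bar z,\bar s)$ onto $C(g_0)$ and with the germ of $C(q_{\bar z})$ at that point.

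Let $Z$ consist of all the points $\bar z$ so obtained, the component $\hat z$ of the output, and the three points $0,\pm\rho e_1$. For suitable $c$ and $n_0$, Proposition 2.2 applies to $Z$ with $d=n-2$. Put

$$G(z):=\tfrac12\|z\|^2+\tfrac14g(z),\qquad C:=C(g).$$

By (a) and (b), $G$ is strongly convex, $\nabla G$ has modulus at most 2, $G(0)=0$ and $\nabla G(0)=0$. In particular, $0\in T0$.

Each answer $(\bar z,\bar s)$ belongs to $C$, and the normal cones of $C$ and $C(g_0)$ agree there. It is therefore the projection of the query onto $C$. By (a), the germ supplied with it is also correct. Thus the method produces the same run, and the same output, on $C$.

Consider a right-hand side $(r,\tau)\in\rho B$, and put $\mu=1-\tau$. At a solution, the normal vector in (1.1) has last component $-\mu<0$. Hence $(z,s)$ is a solution exactly when $s=G(z)$ and

$$r=-z+\mu\nabla G(z)=\tfrac\mu4\big(\nabla g(z)+\sigma z\big),\qquad\sigma:=4(\mu-1)/\mu. \tag{2.6}$$

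Since $|\sigma|\le5\rho\le\sigma_0$, assertion (2) follows from (d).

Next we check that all solutions are small. By (a) and (d), the preimage of $\rho e_1$ under $\nabla g$ is $\{\pm\rho e_1\}$. So (c) gives

$$\|z\|\le1.1\|\nabla g(z)\|+2.1\rho\qquad\text{for every }z.$$

A solution of (2.6) has $\|\nabla g(z)\|\le5\rho\|z\|+5\rho$. It follows that $\|z\|\le10\rho$, and on that ball $\|\nabla G\|\le20\rho$.

Now let $(r',\tau')\in\rho B$ be at distance $\Delta$ from $(r,\tau)$. A solution $z$ of (2.6) has residual at most $(1+20\rho)\Delta$ in the equation for $(r',\tau')$. By (c), that equation has a solution $z'$ with

$$\|z-z'\|\le\frac{4.4(1+20\rho)}{1-\rho}\Delta.$$

Also $|G(z)-G(z')|\le20\rho\|z-z'\|$. As $4.4(1+20\rho)^2/(1-\rho)<5$, this proves (1).

Finally, a solution for $y=-\delta e_1$ satisfies $\nabla g(z)=-4\delta e_1$. But $\hat z\in Z$, so the first component of $\nabla g(\hat z)$ is $|\hat t|\ge0$. By (b), $\|\hat z-z\|\ge4\delta/3.1>\delta$, which is (3). ∎

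The origin is already within $5\|y\|$ of a solution. Thus exponential work is needed merely to improve that guarantee by a constant factor. Exhaustive search shows that the order of the exponent is correct.

PROPOSITION 2.4. *Let* (1.1) *be $(\lambda,\rho)$-stable, let $\|y\|\le\rho/2$, and let $0<\epsilon\le1$. A deterministic method finds a point within $\epsilon\|y\|$ of $T^{-1}(y)$ using at most $(25\lambda)^n\lceil\log_2(\lambda/\epsilon)\rceil$ projections.*

PROOF. The normal map

$$N_A(p):=AP(p)+a+p-P(p) \tag{2.7}$$

has modulus at most 2, vanishes at $-a$, and satisfies $N_A(p)\in TP(p)$. Conversely, if $y\in Tx$, then $p=x+y-a-Ax$ has $P(p)=x$ and $N_A(p)=y$.

Suppose that $p$ has residual $r=\|N_A(p)-y\|\le\|y\|$. By stability there is a solution within $\lambda r$ of $P(p)$, and hence a point of $N_A^{-1}(y)$ within $3\lambda r$ of $p$. The ball of that radius about $p$ has an $(r/4)$-net with at most $(1+24\lambda)^n$ points, one of which has residual at most $r/2$. Start at $p=-a$ and repeat. ∎

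**3. The strongly regular case.** We now verify that the difficulty disappears when the solution is unique. For a matrix $M$ with $\|M\|\le1$, put $T_Mx=Mx+a+\partial\psi_C(x)$. We say that $M$ satisfies $E(\lambda,\rho)$ if

$$\|x-x'\|\le\lambda\|y-y'\|\quad\text{whenever }y\in T_Mx,\ y'\in T_Mx'\text{ and }x,x',y,y'\in\rho B.$$

If (1.1) is strongly regular with modulus $\lambda\ge1$, and both neighborhoods contain $\rho B$, then $A$ satisfies $E(\lambda,\rho)$.

For fixed $y$, the D-gap function of $y\in T_Mx$ is $H=H_1-H_2$, where

$$H_i(x):=\max_{p\in C}\left\{\langle y-a-Mx,p-x\rangle-\tfrac i2\|p-x\|^2\right\}.$$

We use the iteration

$$x^{k+1}=x^k-\tfrac1{16}\nabla H(x^k), \tag{3.1}$$

each step of which costs two projections.

LEMMA 3.1. *Suppose that $M^T$ satisfies $E(\lambda,\rho)$ and that $\|x^0\|+\|y\|\le\rho/(225\lambda)$. Then* (3.1) *converges to a solution $x^\infty$ of $y\in T_Mx$, and*

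$$\|x^k-x^\infty\|\le8\lambda\left(1-\frac1{256\lambda^2}\right)^{k/2}\|P(x^0+y-a-Mx^0)-x^0\|.$$

PROOF. The maximum defining $H_i$ is attained at $p_i=P(x+(y-a-Mx)/i)$, and

$$y_i:=M^Tp_i+y-Mx-i(p_i-x)\in T_{M^T}p_i.$$

Differentiating the maxima gives

$$\nabla H(x)=y_2-y_1=(2I-M^T)(p_1-p_2)-(p_1-x). \tag{3.2}$$

Hence $\nabla H$ has modulus at most 16. Substituting each maximizer into the other problem gives $H\ge0$ and

$$\|p_2-x\|\le\sqrt{2H(x)}\le\|p_1-x\|. \tag{3.3}$$

Since $P(-a/i)=0$, we have $\|p_i\|\le2\|x\|+\|y\|$ and $\|y_i\|\le9\|x\|+4\|y\|$. If $\|x\|+\|y\|\le\rho/9$, the hypothesis therefore gives $\|p_1-p_2\|\le\lambda\|\nabla H(x)\|$. Then (3.2) and (3.3) yield

$$\sqrt{2H(x)}\le4\lambda\|\nabla H(x)\|.$$

Put $r_k=\sqrt{2H(x^k)}$. The descent inequality gives $r_k^2-r_{k+1}^2\ge\|\nabla H(x^k)\|^2/16$. So long as $\|x^k\|+\|y\|\le\rho/9$, it follows that

$$r_{k+1}^2\le\left(1-\frac1{256\lambda^2}\right)r_k^2,\qquad\|x^{k+1}-x^k\|\le8\lambda(r_k-r_{k+1}).$$

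As $r_0\le3\|x^0\|+\|y\|$, induction shows that $\|x^k\|+\|y\|\le25\lambda(\|x^0\|+\|y\|)\le\rho/9$ for all $k$. Summing the steps proves the estimate. At the limit $H=0$, so $p_2=x^\infty$, which says that $x^\infty$ is a solution. ∎

THEOREM 3.2. *Suppose that $A$ satisfies $E(\lambda,\rho)$, that $\|y\|\le10^{-8}\rho/\lambda^3$, and that $0<\epsilon\le1$. Then* (3.1)*, with $M=A$ and $x^0=0$, comes within $\epsilon\|y\|$ of a solution of* (1.1) *after $O(\lambda^2\log(2\lambda/\epsilon))$ projections.*

PROOF. Let $\rho'=\rho/(16000\lambda^2)$. By Lemma 3.1 and the bound $\|P(y-a)\|\le\|y\|$, it is enough to show that $A^T$ satisfies $E(8\lambda,\rho')$.

Apply the lemma with $M=A^T$ and $x^0=0$, letting the right-hand side $v$ range over the open ball $W$ of radius $\rho/(225\lambda)$. The convergence is uniform, so the limit $x(v)$ is continuous. Therefore

$$\zeta(v):=x(v)+v-a-A^Tx(v)$$

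is a continuous right inverse of the normal map $N_{A^T}$, with $\zeta(0)=-a$. By invariance of domain, $\zeta(W)$ is open.

Let $Q$ be the open ball of radius $\rho/(450\lambda)$ about $-a$, so that $N_{A^T}(Q)\subset W$. The set

$$Q\cap\zeta(W)=\{p\in Q:\zeta(N_{A^T}(p))=p\}$$

is nonempty, open, and closed in $Q$. It is thus all of $Q$, and $N_{A^T}$ is injective on $Q$.

Now let $v\in T_{A^T}x$ and $v'\in T_{A^T}x'$, with all four vectors in $\rho'B$. Apply the lemma with right-hand side $v$ and starting point $x'$. The last factor in its estimate is at most $\|v-v'\|$, so we obtain a solution $x''$ with

$$\|x''-x'\|\le8\lambda\|v-v'\|.$$

The points of $N_{A^T}^{-1}(v)$ corresponding to $x$ and $x''$ lie within $35\lambda\rho'$ of $-a$, hence in $Q$. They coincide, so $x=x''$, as required. ∎

**4. Applications and comments.** The instances of Theorem 2.3 express the Kuhn–Tucker conditions of

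$$\text{minimize }\ s-\tfrac12\|z\|^2-\langle y,(z,s)\rangle\quad\text{subject to }\ G(z)-s\le0.$$

There is one constraint. It is convex, its gradient never vanishes, and its multiplier is close to one. Thus linear independence and strict complementary slackness, together with Lipschitzian dependence on the data, do not make a Kuhn–Tucker point easy to find deterministically.

The construction also gives a global statement about unconstrained critical points.

COROLLARY 4.1. *There is an absolute $c>0$ with the following property for all large $n$. Consider any deterministic method that inspects the germ of a function on $\mathbf R^n$ at no more than $2^{cn}$ points. There is a function $f$, whose gradient has Lipschitz modulus $3.1$, such that*

$$\operatorname{dist}\big(z,(\nabla f)^{-1}(r)\big)\le1.1\|\nabla f(z)-r\|\qquad\text{for all }z,r,$$

*while the output of the method satisfies $\|\nabla f(\hat z)\|\ge\|\nabla f(0)\|=1$.*

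PROOF. Answer a query $\bar z$ with the germ of $q_{\bar z}+t$. Apply Proposition 2.2 to the queries, the output and the origin, and take $f=g+t$. ∎

Our comparison concerns a ball of fixed radius. The shift $\theta$ makes $C$ smooth at every inspected point, so the hard instance is strongly regular at the origin, but only on neighborhoods depending on the method. If queries return projections alone, the same proof works with $\theta=0$ and $b=0$, since only values and gradients need match on $Z$. Then $\nabla g$ is the direct sum of $\nabla m$ and $3I$ near the origin, and local uniqueness fails at the reference solution itself.

Finally, the lower bound is for deterministic methods and for sets given by an oracle. It says nothing about explicitly described polyhedra. We do not know whether it holds for randomized methods.

**Appendix.** *Proof of Lemma 2.1.* Let $\epsilon>0$ be small. We obtain (i) and (ii) with $O(\epsilon)$ in place of $\eta$, taking $c=\epsilon^2/4$. This suffices.

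For a fixed unit vector $v$ and a uniformly distributed unit vector $w$ in $\mathbf R^d$, the probability that $|\langle w,v\rangle|>\epsilon$ is at most $2\exp(-d\epsilon^2/2)$ [1, Lemma 2.2]. A union bound over pairs gives a $w$ with

$$|\langle w,\bar u-\bar u'\rangle|\le\epsilon\|\bar u-\bar u'\|\qquad(\bar u,\bar u'\in Y).$$

Assign the constant value $\langle w,\bar u\rangle$ to a small ball about each $\bar u\in Y$. If the balls are small enough, this function has modulus $2\epsilon$ on their union. Extend it with the same modulus, truncate it, and mollify it at a still smaller radius. We obtain a bounded smooth function $\alpha$, with bounded Hessian and $\|\nabla\alpha\|\le2\epsilon$, such that

$$f(u):=\langle w,u\rangle-\alpha(u)$$

equals $\langle w,u-\bar u\rangle$ near each $\bar u\in Y$.

We must smooth $f$ at a scale comparable to $|f|$, with no loss depending on $d$. For this we use the regularization of Lasry and Lions [10]. If $\alpha$ is bounded with Lipschitz modulus $L$, and $s>0$, then

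$$u\mapsto\sup_p\inf_q\left\{\alpha(q)+\frac{\|q-p\|^2}{4s}-\frac{\|p-u\|^2}{2s}\right\}$$

has modulus $L$, differs from $\alpha$ by at most $L^2s$, and has a gradient with modulus $1/s$. Take $s=2^j/\epsilon$ and mollify at radius $2^j$. For each integer $j$ this gives a smooth $\alpha_j$ with

$$|\alpha_j-\alpha|\le6\epsilon2^j,\qquad\|\nabla\alpha_j\|\le2\epsilon,\qquad\|\nabla^2\alpha_j\|\le\epsilon2^{-j}. \tag{A.1}$$

There is a $j_0$ such that $\alpha$ itself satisfies (A.1) for all $j\le j_0$; for those $j$ we take $\alpha_j=\alpha$. Put $f_j=\langle w,\cdot\rangle-\alpha_j$.

Fix a smooth $\beta$ equal to one on $[-1,1]$ and to zero outside $(-2,2)$, and let $\chi(s)=s(\beta(s)-\beta(2s))$. Then $\chi$ is supported in $\frac12\le|s|\le2$. Telescoping and differentiating show that, for $s\ne0$,

$$\sum_j2^j\chi(2^{-j}s)=s,\qquad\sum_j\chi'(2^{-j}s)=1,\qquad\sum_j2^{-j}\chi''(2^{-j}s)=0. \tag{A.2}$$

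Define

$$\omega:=\sum_j2^j\chi(2^{-j}f_j).$$

Since $|2^{-j}f_j-2^{-j}f|\le6\epsilon$, only indices with $\frac14\le2^{-j}|f|\le4$ contribute, and there are at most five of these at any point. On the open set where $|f|<2^{j_0}/4$, they all satisfy $j\le j_0$, so $\omega=f$ there. Where $f\ne0$ the sum is locally finite. Thus $\omega$ is smooth.

At a point with $f\neq0$ we have

$$\nabla\omega=\sum_j\chi'(2^{-j}f_j)\nabla f_j,$$

$$\nabla^2\omega=\sum_j\left[2^{-j}\chi''(2^{-j}f_j)\nabla f_j\nabla f_j^T+\chi'(2^{-j}f_j)\nabla^2f_j\right].$$

In these sums replace $2^{-j}f_j$ by $2^{-j}f$, and $\nabla f_j$ by $w$. Each of these quantities changes by $O(\epsilon)$, so (A.1) and (A.2) give

$$\omega=f+O(\epsilon|f|),\qquad\nabla\omega=w+O(\epsilon),\qquad\|\nabla^2\omega\|=O(\epsilon/|f|).$$

This proves (i) and (ii) where $f\ne0$. Where $f=0$ they follow from $\omega=f$.

It remains to turn the gradient from $w$ to $e$ at the points of $Y$. Choose $r_0>0$ so that the balls of radius $2r_0$ about these points are disjoint, and so that $\omega(u)=\langle w,u-\bar u\rangle$ on each. By traversing a great-circle arc sufficiently slowly as a function of $\log r$, we obtain a smooth path of unit vectors $w(r)$ such that

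$$w(r)=e\ \text{ for small }r,\qquad w(r)=w\ \text{ for }r\ge r_0,\qquad r\|w'(r)\|+r^2\|w''(r)\|\le\epsilon.$$

On each ball redefine $\omega(\bar u+h):=\langle w(r),h\rangle$, where $r=\|h\|$. The function remains smooth, and

$$|\omega|\le r,\qquad\|\nabla\omega-w(r)\|\le\epsilon,\qquad\|\nabla^2\omega\|\le3\epsilon/r.$$

Thus (i) and (ii) are preserved, and (iii) holds. ∎
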